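# Learning a Social Network by Balancing Opinions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A campaigner follows synchronous majority dynamics on an unknown network of $n$ agents, paying for each step she observes and each opinion she changes. We show that the cost of recovering the network is controlled by its hereditary discrepancy $h$. A single randomised strategy, given no information about the network, recovers any undirected network exactly, with high probability, from $\tilde O(h^2)$ observations and $\tilde O(h^2n)$ interventions. For directed networks $h^2$ becomes $h^2+\Delta$, where $\Delta$ bounds the number of unreciprocated edges at an agent. As functions of these parameters, both budgets are optimal up to polylogarithmic factors. In particular, polylogarithmically many observations suffice for undirected planar, preferential-attachment and interval networks, however large their degrees.

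## KEYWORDS

Social Networks; Graph Inference; Majority Dynamics; Discrepancy; Query Complexity.

## 1 INTRODUCTION

Algorithms for spreading an opinion usually take the social network as input [10]. Chistikov, Estrada, Paterson and Turrini [6] asked what it costs a campaigner to obtain this input by experiment. For synchronous majority dynamics they showed that $O(n^2)$ observations and $O(n^3)$ interventions always suffice, and that $O(n)$ observations decide whether the network is a clique. They remarked that trees and cycles are no harder than even cliques, and left open how structure affects the cost in general.

The difficulty already appears in a forest. Take two hubs, link every other agent to one of them at random, and suppose the campaigner wants to know whether the hubs are linked. That link can affect a hub only when the opinions of its leaves are within one vote of a tie. For a labelling chosen in advance this has probability $O(n^{-1/2})$, so $\Omega(\sqrt n)$ such labellings are needed. A campaigner who first finds out which leaves belong to which hub can instead *arrange* the ties.

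This suggests that a network is cheap to learn if all its neighbourhoods can be brought near a tie at once, which is what discrepancy measures. But balancing the neighbourhoods seems to require knowing them, and a dense network has no leaves to start from. We show that balancing and learning can be carried out together.

**Our contribution.** We assign to every directed network the complexity $k(G)=\gamma^2+\Delta$. Here $\gamma$ is a factorisation norm, equal to the hereditary discrepancy up to logarithmic factors, and $\Delta$ is zero for undirected networks. Theorem 1 gives one strategy that learns every $G$ from $O(k(G)\log^{12}n)$ observations without being told $k(G)$. Theorem 2 gives lower bounds on both budgets that match up to the logarithms. Theorem 3 determines the observation cost, to the same accuracy, of every undirected class closed under deleting links. Table 1 collects the results. Our strategies return the exact network but, unlike those of [6], have a small probability of error.

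**Table 1: Budgets for randomised strategies.** Tildes hide powers of $\log n$.

| Learning task | Observations | Interventions |
|---|---|---|
| Learn any network with $k(G)\le k$ | $\tilde\Theta(k)$ | $\tilde\Theta(kn)$ |
| Learn an undirected class of degeneracy $\alpha$, closed under deleting links | $\tilde\Theta(\alpha)$ | $\tilde O(\alpha n)$ |
| Learn an undirected planar, preferential-attachment or interval network | $\log^{O(1)}n$ | $\tilde O(n)$ |
| Identify a given network of hereditary discrepancy $h$ | $\tilde O(h)$ | $\tilde O(hn)$ |
| Identify a clique, with error at most 1% | $O(1)$ | $O(n)$ |

**Related literature.** This work draws on three areas.

*Network Inference.* The closest work is [6], whose model we use. Its authors later studied learning from samples without interventions and proved computational hardness for majority dynamics [7]. Rosenkrantz et al. [15] use active queries to infer undirected systems whose local rules are also unknown. We know of no earlier bound for these problems in terms of discrepancy.

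*Learning from Linear Measurements.* Amsel et al. [1] learn structured matrices from products with a matrix and its transpose, and show the value of access to both sides. Musco and Ramesh [13] show that degeneracy governs the number of products needed for a known sparsity pattern. Becker et al. [5] reconstruct graphs of bounded degeneracy by peeling off vertices of low degree, as we do in Theorem 3. These settings supply numerical answers, from which known contributions can be subtracted. Our campaigner sees only signs, and cannot give an agent the opinion zero. From one-bit compressed sensing we borrow linear estimators [14], dithering [8] and progressive refinement [4].

*Discrepancy.* We use the relation between discrepancy and the factorisation norm [12], and the Gram–Schmidt walk [3]. Appending coordinate vectors to the input of the walk follows Harshaw et al. [9]. Lemma 5 builds on the ideas that a small factorisation norm gives a large margin [11] and that margins survive random projection [2].

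**Paper structure.** Section 2 sets up the model. Section 3 proves the upper bound, and Section 4 gives lower bounds and treats particular classes. Section 5 discusses what remains open.

## 2 PRELIMINARIES AND NOTATION

**Social Networks.** A network is a loop-free directed graph $G$ on $N=\{1,\dots,n\}$. Agent $i$ has followers $G_i$ and influencers $G_i^{-1}$. The network is *undirected* if these sets coincide for every $i$, and a pair of opposite edges is a *link*. A labelling is a vector $x\in\{\pm1\}^n$. In a diffusion step, every agent takes the strict majority opinion of its influencers, keeping its own opinion if there is a tie.

**Definition 1 (Influence Matrix).** *The influence matrix $A\in\{0,1\}^{n\times n}$ has $A_{ij}=1$ if $j\in G_i^{-1}$, or if $j=i$ and $|G_i^{-1}|$ is even. We write $a_i$ for its $i$th row, viewed as a column vector, $N_i$ for the support of $a_i$, and $d_i=|N_i|$.*

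Every $d_i$ is odd. The diagonal implements the tie rule, so a diffusion step maps $x$ to $y=\operatorname{sign}(Ax)$.

**Budgets.** The campaigner sees the initial labelling, which does not depend on $G$. Each diffusion step costs one observation. Before each step she may change opinions, at one intervention per change. A *query* consists of installing a labelling $x$ and observing $y$. It costs one observation and at most $n$ interventions.

**Discrepancy.** We write $\|\cdot\|$ for the Euclidean norm and $e_j$ for the coordinate vectors. For positive definite $M$, let $\|z\|_M^2=z^\top Mz$. The hereditary discrepancy of a matrix $X$ with $n$ columns is
$$\operatorname{herdisc}(X)=\max_{S\subseteq N}\ \min_{x\in\{\pm1\}^S}\ \max_i\Big|\sum_{j\in S}X_{ij}x_j\Big|.$$
A *frame* is a real matrix $V$ with $n$ rows, each of norm at most 1. The factorisation norm $\gamma(X)$, often written $\gamma_2(X)$, is the least $\gamma$ such that $X=UV^\top$ for a frame $V$ and a matrix $U$ with rows of norm at most $\gamma$. It is a norm, is invariant under transposition, and is at most the largest norm of a row of $X$.

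**Definition 2 (Complexity).** *Let $\Delta(G)=\max_i|G_i\,\triangle\,G_i^{-1}|$. The complexity of $G$ is $k(G)=\gamma(A)^2+\Delta(G)$.*

Thus $1\le k(G)\le 2n$. Besides standard concentration inequalities, we use two published results.

**Fact 1** [12]. *Every $n\times n$ matrix $X$ satisfies*
$$\Omega(\gamma(X)/\log n)\le\operatorname{herdisc}(X)\le O\big(\gamma(X)\sqrt{\log n}\big).$$

**Fact 2** (Gram–Schmidt walk [3]). *Given vectors $w_1,\dots,w_n$ of norm at most 1 and $x^0\in[-1,1]^n$, one can sample in polynomial time $x\in\{\pm1\}^n$ such that $Y=\sum_j(x_j-x_j^0)w_j$ satisfies $\mathbb E\,e^{\langle v,Y\rangle}\le e^{20\|v\|^2}$ for all $v$. In particular, $\mathbb EY=0$.*

We assume that $n$ is large and set $\lambda=C\log n$ for a large constant $C$. *With high probability* means with probability at least $1-n^{-c}$, where $c$ can be made as large as needed by increasing $C$ and the constants in sample sizes. We take union bounds over polynomially many such events without comment.

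## 3 UPPER BOUNDS ON THE BUDGET

We first turn majority answers into estimates of linear functions of the rows $a_i$. We then use these estimates to reduce the error of a guess for $A$ by a constant factor in each round. Finally, we show how to check a guess, which removes the need to know $k(G)$.

### 3.1 Reading imbalances from majorities

**Lemma 1.** *Let $D\ge\lambda$. Using $O(D\lambda)$ queries, the campaigner can with high probability divide the agents into light and heavy ones so that:*

1. *each light agent has $d_i\le2D$, and she knows $a_i$;*
2. *each heavy agent has $d_i\ge0.9D$, and she knows a number $\hat d_i=\theta_id_i$ with $\theta_i\in[0.99,1.01]$.*

PROOF. Let $\varphi_d(\mu)$ be the expected majority of $d$ independent signs of mean $\mu\ge0$. It increases with $\mu$ and is at most $d\mu$. By the Berry–Esseen theorem, $\varphi_d(t/\sqrt d)\to2\Phi(t)-1$ uniformly for $t\in[0,2]$, where $\Phi$ is the normal distribution function.

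Fix a small constant $\eta$. For each power $\mu$ of $1+\eta$ in $[1/n,1]$, use $O(\lambda)$ queries with independent opinions of mean $\mu$ to estimate every $\varphi_{d_i}(\mu)$ within $\eta$. Let $\mu_i$ be the least value whose estimate reaches $2\Phi(1)-1$, and put $\hat d_i=\mu_i^{-2}$. If $d_i$ exceeds a suitable constant $d_0$, then $\mu_i\sqrt{d_i}=1+O(\eta)$, so $\hat d_i/d_i\in[0.99,1.01]$. Otherwise $\mu_i\ge1/(2d_0)$, so $\hat d_i\le D$. Call $i$ light if $\hat d_i\le D$. The degree bounds follow.

For a uniformly random query, $\mathbb E[y_ix_j]=0$ if $A_{ij}=0$. If $A_{ij}=1$, it is the probability that $d_i-1$ uniform signs sum to zero, which is at least $1/(2\sqrt{d_i})$. Hence $O(D\lambda)$ such queries determine all light rows. □

To *dither* a labelling on a set $S$, draw one uniform $\mu\in[0,1]$. Then reset the opinions in $S$ independently, each to $+1$ with probability $\mu$ and to $-1$ otherwise. To dither *at rate* $\rho$, put each agent in $S$ independently with probability $\rho$.

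**Lemma 2.** *Fix $x$ and $i$, and let $y$ be the answer to a dithered copy of $x$.*

1. *For fixed $S$, let $m=|S\cap N_i|$ and $t=\sum_{j\in N_i\setminus S}x_j$. Then $\mathbb Ey_i$ equals $t/(m+1)$ truncated to $[-1,1]$.*
2. *At rate $\rho\le1/2$, if $\rho d_i\ge\lambda$ and $|\langle a_i,x\rangle|\le\rho d_i/4$, then*
$$\Big|\mathbb Ey_i-\frac{1-\rho}{\rho d_i}\langle a_i,x\rangle\Big|\le ne^{-\Omega(\lambda)}.$$

PROOF. A binomial variable with a uniform success probability is uniform on its range. So the sum of the opinions in $S\cap N_i$ is uniform on $\{-m,-m+2,\dots,m\}$. Also $t+m$ is odd. If $|t|\le m+1$, exactly $(m+1+t)/2$ of these values give a positive total. This proves (1).

For (2), conditioning on $j\notin S$ for each $j\in N_i$ gives
$$\mathbb E\frac t{m+1}=\langle a_i,x\rangle(1-\rho)\,\mathbb E\frac1{1+\operatorname{Bin}(d_i-1,\rho)}=\langle a_i,x\rangle(1-\rho)\frac{1-(1-\rho)^{d_i}}{\rho d_i}.$$
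We have $|\mathbb Et|\le\rho d_i/4$ and $\operatorname{Var}t\le\rho d_i$. By Bernstein's inequality, $|t|\le\rho d_i/2\le m$ except with probability $e^{-\Omega(\lambda)}$. Truncation occurs only in that exceptional event, and changes the value by at most $n$. □

Lemma 2 gives a precise reading only when $\langle a_i,x\rangle$ is small, since only then can the rate be small. We will therefore draw labellings from a distribution that suppresses the directions already known to matter.

**Lemma 3.** *Let $W$ be a real matrix with $n$ rows and let $M=(I+WW^\top)^{-1}$. For all $z$, $u$ and $j$,*
$$\|Mz\|\le\|z\|_M\le\|z\|,\qquad\|Wu\|_M\le\|u\|,\qquad\|(I-M)e_j\|_{M^{-1}}\le\|W^\top e_j\|.$$

PROOF. The singular value decomposition of $W$ gives $M^2\preceq M\preceq I$ and $W^\top MW\preceq I$. It also gives $(I-M)^2M^{-1}\preceq WW^\top$, because $\sigma^4/(1+\sigma^2)\le\sigma^2$. □

Suppose from now on that Lemma 1 has been applied successfully with $D\ge10^4\lambda^2$. For heavy $i$, write $\tilde a_i=\theta_ia_i$. Fix a parameter $k\ge1$.

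**Definition 3.** *A heavy agent $i$ fits a frame $V$ at scale $r$ if $k\le r\le3d_i$ and $a_i=Vu+f$ for some $u,f$ with $\|u\|^2\le k$ and $\|f\|^2\le4r$. The matrix associated with this frame and scale is*
$$M=\big(I+\tfrac krVV^\top\big)^{-1}.$$

By Lemma 3 with $W=\sqrt{k/r}\,V$, an agent that fits satisfies
$$\|a_i\|_M\le\sqrt{r/k}\,\|u\|+\|f\|\le3\sqrt r.\tag{1}$$

**Lemma 4.** *Fix a frame $V$ and a scale $r$, both known to the campaigner.*

1. *Using $O(T\lambda)$ queries she obtains vectors $s_i\in\mathbb R^n$, called sketches, that span a space of dimension at most $T$. For every $i$ that fits, every fixed $z$ and every $\varepsilon\ge n^{-2}$,*
$$\mathbb P\big(|\langle s_i-\tilde a_i,z\rangle|>\varepsilon\sqrt r\,\|z\|_{M^{-1}}\big)\le2e^{-\Omega(\varepsilon^2T/\lambda^3)}.$$
2. *Given vectors $c_i$ with $\|c_i\|_M\le4\sqrt r$, she can use $O(\lambda^8)$ queries to estimate $\|c_i-\tilde a_i\|_M^2$ within $r/1000$ for all $i$ that fit, with high probability.*

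PROOF. Consider the following experiment, which uses $O(\lambda)$ queries.

- Draw a Gaussian vector $g\sim\mathcal N(0,M)$. Put $x^0=g/\sqrt\lambda$ if $\|g\|_\infty\le\sqrt\lambda$, and $x^0=0$ otherwise.
- Round $x^0$ to a labelling $x$ by Fact 2, using $w_j=(v_j,e_j)/\sqrt2$, where $v_j$ is row $j$ of $V$.
- For each power of two $\rho\in[1/n,1/2]$, query a copy of $x$ dithered at rate $\rho$.

For heavy $i$, let $\rho_i$ be the power of two with $5\lambda\sqrt r\le\rho_i\hat d_i<10\lambda\sqrt r$. If $i$ fits, then $r\le3d_i$ and $d_i\ge9000\lambda^2$, so $\rho_i\in[1/n,1/2]$. Using the answer $y_i$ at that rate, define
$$Z_i=\sqrt\lambda\,\frac{\rho_i\hat d_i}{1-\rho_i}\,y_i,\qquad\text{so that}\qquad|Z_i|\le20\lambda^{3/2}\sqrt r.$$
Put $Z_i=0$ if $i$ is light or that rate was not used. We claim that every $i$ that fits satisfies
$$\mathbb E[Z_i\mid g]=\langle\tilde a_i,g\rangle+\beta_i(g),\qquad\mathbb E\beta_i^2\le n^{-10}.\tag{2}$$

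The coordinates of $g$ have variance at most 1, and $\langle a_i,g\rangle$ has variance at most $9r$ by (1). In the notation of Fact 2, $\langle a_i,x-x^0\rangle=\sqrt2\,\langle(u,f),Y\rangle$. Given $g$, this has mean zero and is subgaussian with variance parameter at most $80(k+4r)\le400r$. So, except with probability $ne^{-\Omega(\lambda)}$,
$$\sqrt\lambda\,x^0=g\qquad\text{and}\qquad|\langle a_i,x\rangle|\le\lambda\sqrt r\le\rho_id_i/4.$$
On this event, Lemma 2 bounds $|\mathbb E[Z_i\mid g,x]-\sqrt\lambda\langle\tilde a_i,x\rangle|$ by $n^{O(1)}e^{-\Omega(\lambda)}$. Off the event, the same quantity is at most $n^{O(1)}$. Averaging over $x$ and applying Jensen's inequality, $\mathbb E[Z_i\mid g]-\sqrt\lambda\langle\tilde a_i,x^0\rangle$ has second moment at most $n^{O(1)}e^{-\Omega(\lambda)}$. By Cauchy–Schwarz, so does $\langle\tilde a_i,\sqrt\lambda x^0-g\rangle$. This proves (2).

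For part 1, let $s_i$ be the average of $Z_iM^{-1}g$ over $T$ independent experiments. All sketches lie in the span of the $T$ vectors $M^{-1}g$. The variable $\zeta=\langle M^{-1}g,z\rangle$ is a centred Gaussian of variance $\|z\|_{M^{-1}}^2$, and $\mathbb E[\langle\tilde a_i,g\rangle\zeta]=\langle\tilde a_i,z\rangle$. By (2), the mean of $Z_i\zeta$ is within $n^{-5}\|z\|_{M^{-1}}$ of $\langle\tilde a_i,z\rangle$. Since $Z_i$ is bounded, $Z_i\zeta$ has subgaussian norm $O(\lambda^{3/2}\sqrt r\,\|z\|_{M^{-1}})$. Hoeffding's inequality gives the stated bound.

For part 2, round and dither twice independently from the same $g$, obtaining $Z_i$ and $Z_i'$. By (2),
$$\mathbb E\big[(Z_i-\langle c_i,g\rangle)(Z_i'-\langle c_i,g\rangle)\big]=\mathbb E\big[(\langle\tilde a_i-c_i,g\rangle+\beta_i)^2\big]=\|\tilde a_i-c_i\|_M^2+o(r).$$
The product has subexponential norm $O(\lambda^3r)$. By Bernstein's inequality, averaging $O(\lambda^7)$ copies suffices. □

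### 3.2 Learning a network of known complexity

Suppose the campaigner knows a number $k$ with $k(G)\le k\le4n$, and let $K=10^6$. She keeps a guess $b_i\in\{0,1\}^n$ for each row, together with a bound $r_i$ on its number of errors. Agent $i$ is *active* if $r_i>0$.

The answers of agent $i$ provide only $\tilde O(k)$ bits, far too few to correct its guess when $r_i\gg k$. The remedy is to use sketches in two ways. We will show that the sketches of *all* the agents place them in a space of dimension $\tilde O(k)$ in which the followers of a typical agent $j$ approximately form a halfspace. There are few halfspaces. Since the followers of $j$ are almost the same as its influencers, a second sketch of $j$ can then pick out a good one.

Let $\operatorname{round}(p)$ be the 0/1 vector marking the coordinates where $p$ is at least $1/2$. In the algorithm, $M_j$ is the matrix associated with the current frame and the scale $r_j$. Lemma 4 is applied once for each scale in use, and each active agent takes the result for its own scale.

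**Algorithm 1**

1. Apply Lemma 1 with $D=2Kk\lambda^2$. For light $i$, set $b_i=a_i$ and $r_i=0$. For heavy $i$, set $b_i=0$ and let $r_i$ be the power of two in $[1.02\hat d_i,\,2.04\hat d_i)$.
2. Repeat the following round $\lceil\log_{3/2}(4n^2)\rceil$ times.
   - **(a) Fit.** Find a frame $V$ and vectors $u_i$ with $\|u_i\|^2\le k$ and $\|Vu_i-b_i\|^2\le r_i$ for all $i$. Abort if none exist.
   - **(b) Sketch.** Obtain sketches $s_i$ of the active agents with $T=\Theta(k\lambda^4)$.
   - **(c) List.** For each $j$, let $\mathcal L_j$ contain all vectors $c\in\{0,1\}^n$ obtained by choosing one $z_r\in\mathbb R^n$ per scale and setting
   $$c(i)=\begin{cases}\operatorname{round}\langle s_i,z_{r_i}\rangle&\text{if }i\text{ is active},\\ b_i(j)&\text{otherwise.}\end{cases}$$
   - **(d) Select.** Obtain fresh sketches $s_j'$ with $T=\Theta(k\lambda^9)$. For active $j$, let $c_j$ minimise $\|c\|_{M_j}^2-2\langle s_j',M_jc\rangle$ over $c\in\bigcup_\theta\theta\mathcal L_j$. Here $\theta$ ranges over a grid of mesh $1/n$ in $[0.99,1.01]$.
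   - **(e) Check.** Accept $j$ if $\|c_j\|_{M_j}\le4\sqrt{r_j}$ and the estimate of $\|c_j-\tilde a_j\|_{M_j}^2$ from Lemma 4(2) is at most $r_j/200$.
   - **(f) Update** each active $j$. If $r_j\le Kk$, set $b_j=\operatorname{round}(s_j)$ and $r_j=0$. Otherwise, if $j$ was accepted, set $b_j=\operatorname{round}\big(M_jc_j+(I-M_j)s_j\big)$ and halve $r_j$.
3. Return the matrix with rows $b_i$.

The analysis maintains the invariant
$$\|a_i-b_i\|^2\le r_i\ \text{ for all }i,\qquad k\le r_i\le3d_i\ \text{ for active }i.\tag{3}$$
It holds after Step 1, where $Kk\le d_i\le r_i\le3d_i$ for heavy agents.

Since $\gamma(A)^2\le k$, we can fix a frame $V_*$, unknown to the campaigner, such that $a_i=V_*u_i^*$ and $\|u_i^*\|^2\le k$ for all $i$. Under (3), this frame shows that Step (a) is feasible. Whichever solution is chosen, $\|a_i-Vu_i\|\le2\sqrt{r_i}$. So every active $i$ fits $V$ at scale $r_i$.

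Apply Lemma 4(1) with $\varepsilon=1/(10\sqrt{2Kk})$. For each active $i$ and each $z$ fixed before Step (b), with high probability,
$$r_i\|z\|_{M_i^{-1}}^2\le2Kk\quad\Longrightarrow\quad|\langle s_i-\tilde a_i,z\rangle|\le0.1.\tag{4}$$

We also need a fact about rounding. If $i$ is heavy and $\|p-\tilde a_i-f\|_\infty\le0.1$, then
$$\|\operatorname{round}(p)-a_i\|^2\le9\|f\|^2.\tag{5}$$
Indeed, an error in coordinate $l$ requires $|f(l)|\ge0.39$.

**Lemma 5.** *If (3) holds at the start of a round, then with high probability there are $c_j^*\in\mathcal L_j$ with*
$$\sum_j\|c_j^*-Ae_j\|^2\le\frac{10}K\sum_ir_i.$$

PROOF. For each scale $r$, place the two frames side by side and define
$$W_r=\sqrt{Kk/r}\;[\,V\ \ V_*\,],\qquad P_r=(I+W_rW_r^\top)^{-1},\qquad z_{r,j}=(I-P_r)e_j.$$
These objects are fixed before Step (b). Let $c_j^*$ be the member of $\mathcal L_j$ given by the vectors $z_{r,j}$. We count the errors of the matrix with columns $c_j^*$ row by row. Inactive rows have none.

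Let $i$ be active with $r_i=r$. Since $M_i^{-1}\preceq P_r^{-1}$, Lemma 3 gives
$$\|z_{r,j}\|_{M_i^{-1}}^2\le\|z_{r,j}\|_{P_r^{-1}}^2\le\|W_r^\top e_j\|^2\le2Kk/r.$$
By (4), the vector $p=(\langle s_i,z_{r,j}\rangle)_{j\in N}$ is therefore within $0.1$ of $\tilde a_i-P_r\tilde a_i$ in every coordinate.

On the other hand, $a_i=V_*u_i^*=W_ru$ for a vector $u$ with $\|u\|^2\le r/K$. Lemma 3 gives $\|P_ra_i\|^2\le r/K$. Row $i$ of our matrix is $\operatorname{round}(p)$, so by (5) it has at most $9\theta_i^2r/K\le10r/K$ errors. □

**Remark 1.** *The campaigner cannot compute the vectors $z_{r,j}$, because they depend on $V_*$. She needs only their existence, since her lists cover every choice.*

**Proposition 1.** *Algorithm 1 makes $O(k\lambda^{12})$ queries on any network. If $k(G)\le k\le4n$, it returns $A$ with high probability.*

PROOF. There are $O(\lambda)$ rounds, each with $O(\lambda)$ scales, and each scale costs $O(k\lambda^{10})$ queries. We show that, with high probability, a round preserves (3) and multiplies $\sum_ir_i$ by at most $2/3$. This sum starts at no more than $3n^2$, so it ends below 1, and then every $b_i$ equals $a_i$.

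*The invariant.* Fix an active $j$, and write $r=r_j$ and $M=M_j$. If $r\le Kk$, then $r\|e_l\|_{M^{-1}}^2\le r+k\le2Kk$ for every $l$. So (4) and (5) give $\operatorname{round}(s_j)=a_j$.

If $r>Kk$ and $j$ is accepted, then $\|c_j-\tilde a_j\|_M^2\le r/100$. The vector being rounded is
$$\tilde a_j+M(c_j-\tilde a_j)+(I-M)(s_j-\tilde a_j).$$
By Lemma 3, the second term has squared norm at most $r/100$. The same lemma gives $r\|(I-M)e_l\|_{M^{-1}}^2\le k$, so by (4) each coordinate of the third term is at most $0.1$ in absolute value. By (5), the new guess has at most $9r/100\le r/2$ errors. Since $r/2\ge k$, the invariant is preserved.

*The selection.* As the vectors $z_r$ vary, the tuples $(\langle s_i,z_{r_i}\rangle)_{i\text{ active}}$ form a linear space of dimension $q=O(k\lambda^5)$, with each scale contributing $O(k\lambda^4)$. Thresholding at most $n$ linear functions on such a space yields at most $(n+1)^q$ patterns. Hence Step (d) has $\exp(O(k\lambda^6))$ candidates for each $j$, all fixed before $s_j'$ is drawn.

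Let $c^\circ=\theta c_j^*$, where $c_j^*$ comes from Lemma 5 and $\theta$ is the grid point nearest to $\theta_j$. Apply Lemma 4(1) with $\varepsilon=10^{-3}$ to the vectors $z=M(c-c^\circ)$, taking a union bound over all candidates $c$. Note that $\|z\|_{M^{-1}}=\|c-c^\circ\|_M$. The minimality of $c_j$ then gives
$$\|c_j-\tilde a_j\|_M^2-\|c^\circ-\tilde a_j\|_M^2\le2\langle s_j'-\tilde a_j,M(c_j-c^\circ)\rangle\le2\varepsilon\sqrt r\,\|c_j-c^\circ\|_M.$$
The last norm is at most $\|c_j-\tilde a_j\|_M+\|c^\circ-\tilde a_j\|_M$. Therefore
$$\|c_j-\tilde a_j\|_M\le\|c^\circ-\tilde a_j\|_M+2\varepsilon\sqrt r.$$

Put $\xi_j=\|c_j^*-Ae_j\|^2$. Column $j$ and row $j$ of $A$ differ in at most $\Delta(G)\le k$ places. This is the only use of $\Delta$, and it gives
$$\|c_j-\tilde a_j\|_M\le1.01\big(\sqrt{\xi_j}+\sqrt k\big)+1+0.002\sqrt r.\tag{6}$$

*The progress.* Suppose $r_j$ is left unchanged, so that $r>Kk$ and $j$ was not accepted. If $\|c_j\|_M>4\sqrt r$, then (1) gives $\|c_j-\tilde a_j\|_M\ge0.9\sqrt r$. Otherwise the check gives $\|c_j-\tilde a_j\|_M^2\ge r/250$. In both cases the left side of (6) is at least $\sqrt r/16$. As $1\le\sqrt k<\sqrt r/1000$, it follows that $r\le400\xi_j$.

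By Lemma 5, the unchanged bounds thus add up to at most $(4000/K)\sum_ir_i$. Every other bound is halved or set to zero. The new sum is at most $2/3$ of the old one. □

### 3.3 Determining if a network equals a given one

The next test makes no assumption about the hidden network.

**Proposition 2.** *Let $H$ be a network whose influence matrix $B$ has hereditary discrepancy at most $h$, and let $0<\delta\le1/2$. There is a test with $O(h\log n\log(1/\delta))$ queries that always accepts if $G=H$, and accepts with probability at most $\delta$ otherwise. If all agents of $H$ have equally many influencers, the factor $\log n$ can be dropped.*

PROOF. A test query at rate $\rho$ is built as follows. Put each agent in $S$ independently with probability $\rho$, and split $N\setminus S$ uniformly at random into two parts. Label each part so that every row of $B$ has imbalance at most $h$ on it, and multiply each of the two labellings by an independent uniform sign. Finally, dither on $S$. Reject if any agent's answer differs from the one predicted by $B$.

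Suppose row $i$ of $B$ has support $N_i'\ne N_i$, and let $d=|N_i'|$. Take $\rho=1$ if $d\le64h$. Otherwise take the power of two with $32h\le\rho d<64h$. We claim that agent $i$ then contradicts its prediction with probability $\Omega(1/h)$. The proposition follows by making $O(h\log(1/\delta))$ test queries at each rate that some row requires.

Let $m=|S\cap N_i'|$, and let $t$ be the sum of the opinions on $N_i'\setminus S$. With probability at least $7/8$, the set $S$ is such that
$$1\le m\le96h\qquad\text{and}\qquad|t|\le m/2$$
whatever the later choices. For $\rho=1$ this is immediate. Otherwise Chebyshev's inequality gives $16h\le m\le96h$, while $|t|\le2h$. Fix such an $S$.

*Case 1: $S$ misses $N_i\triangle N_i'$.* With probability $1/2$, the first part contains an odd number of agents of $N_i\triangle N_i'$. It then contributes a nonzero amount to the difference between $t$ and the sum over $N_i\setminus S$. At most one choice of its sign cancels the contribution of the second part. So the two sums differ with probability at least $1/4$. In that event, Lemma 2(1) shows that the predicted and true answers have means at least $1/(m+1)$ apart. They then disagree with probability at least $1/(2m+2)$.

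*Case 2: $S$ meets $N_i\triangle N_i'$.* Fix the opinions outside $S$. Call $j\in S$ pivotal for an answer if changing its opinion changes that answer, and give it the weight
$$\int_0^1\mu(1-\mu)\,\mathbb P(j\text{ is pivotal}\mid\mu)\,d\mu.$$
If $j$ is pivotal for exactly one of the two answers, they disagree for one value of its opinion. Given $\mu$ and the other opinions, that value has probability at least $\mu(1-\mu)$. So the probability of disagreement is at least the difference between the two weights of $j$.

For the predicted answer, the weight is zero outside $N_i'$. On $S\cap N_i'$, a beta integral evaluates it as
$$w'=\frac{(m+1)^2-t^2}{4m(m+1)(m+2)}\ge\frac3{16(m+1)}.$$
For the true answer, the weight is zero outside $N_i$ and has a common value $w$ on $S\cap N_i$. If $S$ meets $N_i'\setminus N_i$, some agent has weight difference $w'$. Otherwise $S\cap N_i'$ is a nonempty proper subset of $S\cap N_i$. Then both $|w'-w|$ and $w$ occur as differences, and one of them is at least $w'/2$.

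Both cases give probability $\Omega(1/h)$. □

**Remark 2.** *A clique has $h\le2$. So $O(\log(1/\delta))$ observations identify a clique of either parity, independently of $n$.*

**Theorem 1.** *There is a randomised strategy, depending only on $n$, with the following guarantee for every network $G$. With probability at least $1-1/n$, it stops and outputs $G$ after*
$$O\big(k(G)\log^{12}n\big)\text{ observations}\qquad\text{and}\qquad O\big(n\,k(G)\log^{12}n\big)\text{ interventions.}$$
*In particular, an undirected network whose influence matrix has hereditary discrepancy $h$ is learned from $\tilde O(h^2)$ observations and $\tilde O(h^2n)$ interventions.*

PROOF. Run Algorithm 1 for $k=1,2,4,\dots$, up to $4n$. Whenever it returns the influence matrix $B$ of a network $H$ with $\gamma(B)^2\le k$, test $H$ by Proposition 2 with $\delta=n^{-2}$. Stop and output $H$ if it passes. By Fact 1, the test uses $O(\sqrt k\log^{5/2}n)$ queries.

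Some wrong network passes with probability $O(n^{-2}\log n)$. At the first $k\ge k(G)$, Proposition 1 returns $A$ with high probability, and $G$ passes. The query counts form a geometric series, and each query costs at most $n$ interventions. The last assertion follows from Fact 1. □

## 4 LOWER BOUNDS AND NETWORK CLASSES

We say that a strategy *learns a class* within given budgets if it never exceeds them and identifies each member with probability at least $2/3$. The strategy may depend on the class.

### 4.1 Optimality of the budgets

**Theorem 2.** *Let $50\le k\le n$. Learning the networks with $k(G)\le k$ requires $\Omega(k)$ observations and $\Omega(kn)$ interventions, each even if the other budget is unlimited. This remains true if the networks are required to be undirected, or instead to have $\gamma(A)\le2$.*

PROOF. Start from a clique on all the agents if $n$ is odd, and on all but one isolated agent if $n$ is even. Its influence matrix consists of all-ones diagonal blocks, so it has $\gamma=1$. Split the clique into a set $Q$ of $q=\lfloor k/5\rfloor$ agents and a remainder $R$. Consider two families.

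1. Delete any set of links inside $Q$. These $2^{q(q-1)/2}$ networks are undirected and have $\gamma(A)\le1+\sqrt q$.
2. Delete any set of edges from $Q$ into one fixed agent of $Q$. These $2^{q-1}$ networks have $\gamma(A)\le2$ and $\Delta\le q$.

All of them have $k(G)\le k$. Call a query *informative* if $|\sum_{j\in R}x_j|\le q$. After any other query, every agent of $Q\cup R$ adopts the majority opinion of $R$, whichever network is hidden. An informative query has at most $2^q$ possible answers in the first family, and at most two in the second.

Fix the strategy's random choices so that it is correct on at least $2/3$ of the family. If it never makes more than $t$ informative queries, it has at most $2^{qt}$ or $2^t$ possible transcripts, respectively. Either way $t\ge q/2-1$, which proves the observation bound.

Every agent of $R$ follows the majority of $Q\cup R$, so $R$ is unanimous after each step. Except at the first step, an informative query therefore needs at least $(|R|-q)/2\ge n/4$ interventions. The total is at least $(q/2-2)n/4=\Omega(kn)$. □

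### 4.2 Learning particular classes

An undirected network has *degeneracy* at most $\alpha$ if its agents can be ordered so that each has at most $\alpha$ earlier neighbours. Forests have degeneracy at most 1 and planar networks at most 5. A preferential-attachment network in which each newcomer makes $\alpha$ links has degeneracy at most $\alpha$.

**Proposition 3.** *Let $G$ be undirected.*

1. *If $G$ has degeneracy $\alpha\ge1$, then $k(G)=O(\alpha)$.*
2. *If $G$ is a union of cliques and each agent lies in at most $c$ of them, then $k(G)=O(4^c)$.*
3. *If $G$ is an interval graph, then $k(G)=O(\log^2n)$.*
4. *If an undirected $G'$ differs from $G$ on a set of links of degeneracy $\alpha$, then $k(G')=O(k(G)+\alpha)$.*

PROOF. Changing the diagonal of a 0/1 matrix changes $\gamma$ by at most 1, so we may ignore diagonals.

For (1) and (4), the adjacency matrix, or the difference of the two adjacency matrices, has the form $X+X^\top$. Each row of $X$ has at most $\alpha$ nonzero entries, all $\pm1$. Hence $\gamma(X+X^\top)\le2\sqrt\alpha$.

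For (2), let $m_{ij}$ count the cliques containing both $i$ and $j$. Adjacency equals $\sum_{l=1}^c(-1)^{l+1}\binom{m_{ij}}l$. The matrix with entries $\binom{m_{ij}}l$ is the Gram matrix of vectors of squared norm at most $\binom cl$. So the sum has $\gamma\le2^c$.

For (3), two intervals are disjoint when one ends before the other begins. Non-adjacency is thus a sum of two matrices that compare integers of $O(\log n)$ bits. Splitting a comparison by the first differing bit writes it as a sum of $O(\log n)$ matrices, each consisting of all-ones blocks on disjoint rows and columns. Each of these has $\gamma\le1$. □

By Theorem 1, all these networks are learned from polylogarithmically many observations when $\alpha$ and $c$ are bounded. For classes closed under deleting links, this strategy is essentially optimal class by class.

**Theorem 3.** *Let $\mathcal C$ be a class of undirected networks on $N$ that is closed under deleting links, and let $\alpha\ge1$ be the largest degeneracy in $\mathcal C$. Learning $\mathcal C$ takes $\tilde\Theta(\alpha)$ observations. Given $\alpha$, the upper bound can be attained with polynomially many arithmetic operations.*

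PROOF. Some member has a subgraph on $q\ge2$ agents with minimum degree $\alpha$. So $\mathcal C$ contains at least $2^{\alpha q/2}$ networks in which all other agents are isolated. A query has at most $2^q$ answers on these networks. Counting transcripts as in Theorem 2 gives $\Omega(\alpha)$ observations. The upper bound follows from Theorem 1 and Proposition 3.

For the efficient strategy, apply Lemma 1 with $D=4\alpha+1+10^4\lambda^2$, and put $k=r=2D$. Maintain a set $F$ of agents whose rows are known, each with at most $2D$ neighbours outside $F$. Initially $F$ consists of the light agents.

Let $B_{ij}=A_{ij}$ for $i\notin F$ and $j\in F$, and $B_{ij}=0$ otherwise. This matrix is known by symmetry, and $V=B^\top/\sqrt k$ is a frame. The agents outside $F$ induce a graph of average degree at most $2\alpha$, so at least half of them have at most $D$ ones in columns outside $F$. These agents fit $V$ at scale $r$, with $u=\sqrt k\,e_i$. As in (4), rounding sketches with $T=\Theta(k\lambda^4)$ recovers their rows.

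Discard any rounded sketch that has even weight, disagrees with $B$ on $F$, or has more than $D$ ones outside $F$. The surviving rows form a column-sparse matrix plus a row-sparse one, which gives an explicit factorisation of norm $O(\sqrt D)$. Fact 2 therefore supplies, with high probability, the labellings needed in Proposition 2 with $h=O(\sqrt{D\lambda})$. The proof of that proposition exposes each wrong row separately. Add the agents whose rows pass to $F$.

With high probability, each repetition at least halves the number of agents outside $F$. So $O(\log n)$ repetitions suffice, each using $\tilde O(\alpha)$ queries. □

## 5 DISCUSSION

When influence is reciprocal, a network's size, density and largest degree need not make it hard to learn. Small hereditary discrepancy is enough to make it cheap, and the campaigner need not know in advance that it is small. Cliques, trees and cycles, the classes singled out in [6], are all instances of this. Reciprocity cannot be dropped, by the second family in Theorem 2. The labellings cannot be fixed in advance either, by the two-hub example.

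The results have some limits. The exponent 12 has not been optimised, and the bounds are asymptotic rather than practical. Theorem 2 is a worst-case statement for each value of $k$, so it leaves room for special classes of large discrepancy that are easy for other reasons. Step (d) of Algorithm 1 searches a list of size $\exp(\tilde O(k))$, and we have obtained a polynomial-time strategy only in terms of degeneracy. Whether $\tilde O(k(G))$ observations can always be combined with polynomial time is open.

It is also open whether these budgets suffice for learning with certainty. That would require every network $G$ to be the only one consistent with some set of $\tilde O(k(G))$ diffusion steps.
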